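# Evolution of Social Power under Gradual Strategic Rewiring: Convergence and a Topological Criterion for Self-Regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the DeGroot-Friedkin model, initial social power is known to be forgotten when the topology follows a prescribed switching signal. This paper lets the individuals choose the topology. After an issue, an individual may revise its interpersonal weights, within a polytope, to maximise its single-issue social power less a quadratic cost of change. We assume that every admissible network is strongly connected and not a star, that everyone revises at bounded intervals, and that the cost is high enough. First, we show that social powers and weights always converge, and that the limit is a Nash equilibrium of the single-issue game. Second, we determine, up to subdivision of edges, which graphs of possible ties forget initial social power. If one individual lies on every cycle, the limiting social power is unique and is approached exponentially fast. Every other strongly connected graph has a subdivision, with suitable admissible weights, on which an arbitrarily small change of initial social power can decide which of two disjoint groups ends with almost all the power. Last, when individuals instead maximise their steady-state power, a pure Nash equilibrium exists if no eigenvector centrality can exceed 1/3, and this constant is sharp.

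## I. Introduction

An individual's influence on a group depends on who listens to whom and on how confident each member is. The DeGroot-Friedkin model [2] describes the interplay of these two factors over a sequence of issues. Each issue is discussed by DeGroot averaging [3]. Every individual then adopts its share in the outcome, its *social power*, as its self-weight for the next issue, following Friedkin's theory of reflected appraisal [4].

Ye, Liu, Anderson, Yu and Başar [1] proved that this process is *self-regulating*. Under arbitrary switching among finitely many strongly connected non-star networks, initial social power is forgotten exponentially fast. They gave two motivations for switching. It may be *issue-driven*, because trust depends on the topic. It may also be *individual-driven*, because individuals alter their relationships in order to gain power.

The theorem of [1] compares trajectories that experience the same sequence of networks, so it settles the issue-driven case. In the individual-driven case, different initial powers produce different choices and hence different networks. Whether such a process converges, and whether it is self-regulating, are the subject of this paper.

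Later work on the model has treated exogenous switching and noise [5], stubborn individuals [6] and signed interactions [7]. The closest strategic study is [8], which examines particular one-time modifications of a star. In the social power games of [9], individuals choose their stubbornness rather than their ties. Ties are chosen in the centrality games of [10]–[13], and we borrow from [11], [12] the use of the Markov chain tree theorem to obtain a potential. In those games the payoff is a static function of the network, and there is no evolving self-appraisal to be remembered or forgotten.

### A. Contributions of This Paper

We show that self-appraisal increases, and unilateral selfish rewiring decreases, a single polynomial: the total weight of the spanning trees of the influence matrix. We draw the following conclusions for polytopes of strongly connected non-star networks. The first three concern myopic individuals who revise at bounded intervals and face a sufficiently high quadratic cost.

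1. Every trajectory converges to a Nash equilibrium of the single-issue game (Theorem 1).
2. If some individual lies on every cycle of possible ties, social power converges exponentially fast to a limit that depends neither on the initial powers nor on the initial ties (Theorem 2).
3. If no individual does, then on some subdivision of the graph there are admissible weights for which initial power is locked in. Two arbitrarily close initial power vectors, with the same initial network, give almost all the final power to disjoint groups (Theorem 3).
4. Far-sighted individuals play an ordinal potential game if nobody can obtain more than half the power. A bound of 1/3 on centrality ensures this. No larger bound ensures even the existence of a pure equilibrium (Theorem 4).

Items 2 and 3 give a necessary and sufficient topological condition for self-regulation (Corollary 1). It is similar in spirit to Milchtaich's conditions for uniqueness of equilibrium in routing networks [14].

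### B. Structure of the Rest of the Paper

Section II formulates the problem, and Section III develops the spanning tree polynomial. Section IV proves the convergence theorem and the criterion for self-regulation. Section V treats far-sighted individuals, and Section VI concludes.

## II. Background and Problem Statement

We write $\Delta_n$ for the probability simplex in $\mathbb R^n$, $\mathbf 1_P$ for the indicator vector of a set $P$, and $\|\cdot\|$ for the Euclidean or Frobenius norm. The normal cone of a convex set $S$ at $c$ is $N_S(c)$. Row $i$ of a matrix $C$ is $c_i$, and $(c,C_{-i})$ is $C$ with that row replaced by $c$. The letter $K$ denotes positive constants, which may change from line to line.

### A. Graph Theory

Graphs are finite, directed and without self-loops. An edge $(i,j)$ means that $i$ can place weight on $j$, which reverses the convention of [1]. Cycles are directed and may have length two.

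A *feedback node* is a node that lies on every cycle. A *subdivision* of a graph replaces some edges, possibly none, by directed paths through new nodes, which act as intermediaries. A *star* is a strongly connected graph in which one node is incident with every edge.

Let $T_i(C)$ be the determinant of $I-C$ with row and column $i$ deleted. This polynomial is affine in each row of $C$ and *does not depend on row $i$*. Suppose $C$ is row-stochastic and irreducible. By the Markov chain tree theorem [15], $T_i(C)$ is then the total weight of the spanning trees directed towards $i$, and
$$T_i(C)>0,\qquad T(C)^\top C=T(C)^\top .$$
Thus $\gamma_i(C)=T_i(C)/\sum_kT_k(C)$ is the eigenvector centrality of $i$. If $n\ge3$, the diagonal of $C$ is zero and its graph is not a star, then $\gamma_i(C)<1/2$ for all $i$ [2].

### B. The DeGroot-Friedkin Model

On issue $s=0,1,\dots$, let $x(s)$ be the vector of self-weights and $C(s)$ the relative interaction matrix. Opinions are averaged with the matrix $W=X+(I-X)C$, where $X=\operatorname{diag}(x)$. The next vector of self-weights is the normalised dominant left eigenvector of $W$. Explicitly [1], [2],
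$$x(s+1)=F(x(s),C(s)),\tag{1}$$
$$F_i(x,C)=\frac{T_i(C)}{(1-x_i)Z(x,C)},\qquad Z(x,C)=\sum_k\frac{T_k(C)}{1-x_k}.$$
As in [1], $x(0)$ may be any nonzero vector in $[0,1)^n$.

### C. The Individual-Driven Topology Problem

Individual $i$ selects its row from a set $\mathcal R_i$. Put $\mathcal R=\mathcal R_1\times\dots\times\mathcal R_n$.

**Assumption 1.** We have $n\ge3$, and each $\mathcal R_i\subset\Delta_n$ is a nonempty convex polytope, possibly a single point. Every $C\in\mathcal R$ is irreducible, has zero diagonal, and has a graph that is not a star.

We call such a family *admissible* and consider no others. Its *acquaintance graph* contains $(i,j)$ if $c_{ij}>0$ for some $C\in\mathcal R$.

After issue $s$, an individual either keeps its row or revises it. A reviser takes the behaviour of the others as last observed and chooses
$$c_i(s+1)\in\arg\max_{c\in\mathcal R_i}\left\{F_i\big(x(s),(c,C_{-i}(s))\big)-\frac{\|c-c_i(s)\|^2}{2\eta_i(s)}\right\}.\tag{2}$$
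Any maximiser may be selected. We call $\eta_i(s)$ the *flexibility*; it is small when relationships are costly to change.

**Assumption 2.** There are $M\in\mathbb N$ and $0<\underline\eta\le\bar\eta$ such that everyone revises at least once in any $M$ consecutive issues, and $\underline\eta\le\eta_i(s)\le\bar\eta$.

Revision is *synchronous* if everyone revises after every issue with the same constant flexibility $\eta$.

**Definition 1.** A pair $(x,C)\in[0,1)^n\times\mathcal R$ is an *equilibrium* if $x=F(x,C)$ and $F_i(x,C)\ge F_i(x,(c,C_{-i}))$ for all $i$ and all $c\in\mathcal R_i$.

The cost does not appear in this definition. At an equilibrium, nobody can gain power on a single issue even by a free and arbitrarily large admissible change of ties.

**Definition 2.** The family $\mathcal R$ is *self-regulating* if, under synchronous revision with any sufficiently small $\eta$, and for every $C(0)\in\mathcal R$, the limit of $x(s)$ exists and does not depend on $x(0)$.

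**Objective 1.** To decide whether (1)–(2) converges, and to determine the topologies that make it self-regulating.

### D. Two Error Bounds

For a smooth function $\phi$ on $\mathcal R$, define the residual
$$R(C)=\operatorname{dist}\big(0,\nabla\phi(C)+N_{\mathcal R}(C)\big).\tag{3}$$

**Lemma 1** (Łojasiewicz inequality; a special case of [16, Theorem 3.1]). *Let $\phi$ be real analytic near the polytope $\mathcal R$, and let $R(\bar C)=0$. There are $\theta\in[1/2,1)$ and $K$ such that $|\phi(C)-\phi(\bar C)|^\theta\le KR(C)$ for all $C\in\mathcal R$ near $\bar C$.*

**Lemma 2** (Hoffman [17]). *Let $\mathcal F$ be a polyhedron and $A$ a linear map, and suppose $\mathcal F_b=\{f\in\mathcal F:Af=b\}$ is nonempty. There is $K$ such that $\operatorname{dist}(f,\mathcal F_b)\le K\|Af-b\|$ for all $f\in\mathcal F$.*

## III. A Spanning Tree Polynomial for Social Power

Since $I-W=(I-X)(I-C)$, the total weight of the rooted spanning trees of $W$ is
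$$D(x,C)=\sum_kT_k(C)\prod_{j\ne k}(1-x_j)=Z(x,C)\prod_j(1-x_j).$$
Let $g(x,C)=\nabla_C\log D(x,C)$, with rows $g_i$.

### A. The Effect of Self-Appraisal

We first record the contraction property discovered in [1], in a form that is uniform over $\mathcal R$. Define
$$d(x,x')=\sum_i|\log(1-x_i)-\log(1-x_i')|.$$

**Lemma 3.** *There are $r,\rho\in(0,1)$ such that the following hold for $\mathcal B=[0,1-r]^n$.*

1. *For every sequence $C(s)\in\mathcal R$, every solution of (1) enters $\mathcal B$ and stays there.*
2. *$d(F(x,C),F(x',C))\le\rho\,d(x,x')$ for $x,x'\in\mathcal B$ and $C\in\mathcal R$.*
3. *$F(\cdot,C)$ has a unique fixed point $x^*(C)$ in $[0,1)^n$. It lies in $\mathcal B\cap\operatorname{int}(\Delta_n)$, attracts all of $[0,1)^n$, and is analytic in $C$ near $\mathcal R$.*

*Proof.* By compactness, there are $\bar\gamma<1/2$ and a compact neighbourhood of $\mathcal R$ in $\mathbb R^{n\times n}$ on which $T_i>0$ and $\gamma_i\le\bar\gamma$. We argue on this neighbourhood. Using $1/(1-x_k)\ge1$ for $k\ne i$ gives
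$$1-F_i(x,C)\ge G(1-x_i),\qquad G(y)=\frac{(1-\bar\gamma)y}{\bar\gamma+(1-\bar\gamma)y}.$$
The function $G$ is increasing, and $G(y)>y$ for $0<y<(1-2\bar\gamma)/(1-\bar\gamma)$. Any $r$ in this interval gives the first statement.

In the coordinates $z_i=-\log(1-x_i)$, the set $\mathcal B$ is convex and $d$ is the $1$-norm distance. The Jacobian has entries $F_i(\delta_{ij}-F_j)/(1-F_i)$, so its $j$th absolute column sum is
$$F_j+\sum_{i\ne j}F_i\frac{F_j}{1-F_i}.$$
This is less than $1$ because $F_i+F_j<1$. Compactness gives the second statement. The third follows from the first two, Banach's theorem and the analytic implicit function theorem. ∎

Define the *potential* $\Phi(C)=D(x^*(C),C)$ and $\phi=\log\Phi$. From now on, $R$ is the residual (3) of this $\phi$.

**Lemma 4.** *For $C\in\mathcal R$ and $x\in\Delta_n\cap[0,1)^n$,*
$$\log D(F(x,C),C)\ge\log D(x,C)+\tfrac12\|F(x,C)-x\|^2.\tag{4}$$
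*Moreover,*
$$\Phi(C)=\max_{x\in\Delta_n}D(x,C),\qquad\nabla\phi(C)=g(x^*(C),C).\tag{5}$$

*Proof.* Write $x^+=F(x,C)$, $y_k=1-x_k$ and $y_k^+=1-x_k^+$. Then
$$\frac{D(x^+,C)}{D(x,C)}=\Big(\prod_j\frac{y_j^+}{y_j}\Big)\sum_kx_k^+\frac{y_k}{y_k^+}.$$
By Jensen's inequality, the logarithm of this ratio is at least $\sum_ky_k^+\log(y_k^+/y_k)$. We have $\sum_k y_k^+=\sum_k y_k$, and $a\log(a/b)-a+b\ge(a-b)^2/2$ for $a,b\in(0,1]$. This proves (4).

Iterating (4) and using Lemma 3 gives the first part of (5), with the vertices of $\Delta_n$ covered by continuity. Finally, $\partial_{x_k}\log D=-(1-F_k)/(1-x_k)$, which equals $-1$ at $x^*(C)$. Since $\sum_kx_k^*(C)\equiv1$, the chain rule gives the second part. ∎

**Remark 1.** Because $y_k^+=y_k\,\partial_{y_k}\log D$, the monotonicity in (4) is an instance of the Baum-Eagon inequality [18]. Halder [19] gave a related entropic variational principle for constant $C$. We use $D$ because it also governs the incentives to rewire.

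### B. The Effect of Rewiring

Row $i$ does not affect $T_i$, and $D$ is affine in that row. Hence, as in [11], [12],
$$\frac{F_i(x,C)}{F_i(x,(c,C_{-i}))}=\frac{D(x,(c,C_{-i}))}{D(x,C)}=1+\langle g_i(x,C),c-c_i\rangle.\tag{6}$$
An individual therefore gains power exactly when it decreases $D$.

**Lemma 5.** *The equilibria are the pairs $(x^*(C),C)$ with $R(C)=0$. If $i$ revises $c_i$ to $c_i^+$ by (2) at the state $(x,C)$, then*
$$-g_i(x,C)-\frac{c_i^+-c_i}{h_i}\in N_{\mathcal R_i}(c_i^+),\qquad h_i=\eta_i\frac{F_i(x,(c_i^+,C_{-i}))^2}{F_i(x,C)}.\tag{7}$$
*Equivalently, $c_i^+$ is the projection of $c_i-h_ig_i(x,C)$ onto $\mathcal R_i$.*

*Proof.* By (6), individual $i$ has no profitable deviation exactly when $-g_i\in N_{\mathcal R_i}(c_i)$. Together with (5), this gives the first claim. The inclusion (7) is the first-order condition for (2), with the gradient of $F_i$ computed from (6). ∎

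## IV. Individual-Driven Relative Interaction Topology

### A. Convergence for Every Admissible Family

**Theorem 1.** *For every admissible $\mathcal R$ there is $\eta^\star>0$, depending only on $\mathcal R$, with the following property. If Assumption 2 holds with $\bar\eta\le\eta^\star$, then every solution $(x(s),C(s))$ of (1)–(2) converges to an equilibrium.*

The proof combines Section III with two standard techniques: a Lyapunov function of the kind used for two-timescale descent-ascent [20], and the finite-length argument of [21].

*Proof.* After discarding finitely many issues, we may assume that $x(s)\in\mathcal B$ for all $s$. Let $m_0>0$ be the minimum of the $F_i$ on $\mathcal B\times\mathcal R$. The step sizes in (7) then satisfy $m_0^2\underline\eta\le h_i\le\bar\eta/m_0$.

Let $K_0$ be a common Lipschitz constant for $\nabla\phi$ on $\mathcal R$, for $x^*:\mathcal R\to(\mathcal B,d)$, and for the maps $g(\cdot,C)$ on $(\mathcal B,d)$. Put
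$$e(s)=d\big(x(s),x^*(C(s))\big),\qquad v(s)=\|C(s+1)-C(s)\|.$$

*Part 1: A Lyapunov function.* Lemma 3 gives $e(s+1)\le\rho e(s)+K_0v(s)$. By convexity of the square,
$$e(s+1)^2\le\rho\,e(s)^2+\frac{K_0^2}{1-\rho}v(s)^2.$$
Testing (7) against $c_i-c_i^+$ gives $\langle g_i,c_i^+-c_i\rangle\le-\|c_i^+-c_i\|^2/h_i$. With (5), this yields
$$\phi(C(s+1))-\phi(C(s))\le\Big(\frac{K_0}2-\frac{m_0}{\bar\eta}\Big)v(s)^2+K_0e(s)v(s).$$
Define $\eta^\star$ by
$$\frac{m_0}{\eta^\star}=\frac{K_0}2+\frac{3K_0^2}{2(1-\rho)}+\frac{1-\rho}2,$$
and let $L(s)=\phi(C(s))+e(s)^2$. Since $K_0ev\le\frac{1-\rho}2e^2+\frac{K_0^2}{2(1-\rho)}v^2$, we obtain
$$L(s+1)-L(s)\le-\frac{1-\rho}2\big(e(s)^2+v(s)^2\big).$$
So $L(s)$ decreases to a finite limit $L_\infty$, both $e(s)$ and $v(s)$ tend to zero, and $\phi(C(s))\to L_\infty$. Set
$$\ell_k=L(kM)-L_\infty,\qquad\delta_k^2=\sum_{s=kM}^{(k+1)M-1}\big(e(s)^2+v(s)^2\big).$$
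Then
$$\delta_k^2\le K(\ell_k-\ell_{k+1}).\tag{8}$$

*Part 2: The residual.* Let $s'=(k+1)M$, and let $s\in[kM,s')$ be the last issue before $s'$ after which $i$ revises. Since $c_i(s+1)=c_i(s')$, (7) supplies a vector $\nu_i\in N_{\mathcal R_i}(c_i(s'))$ with
$$\|\nabla_{c_i}\phi(C(s'))+\nu_i\|\le K_0\|C(s')-C(s)\|+K_0e(s)+\frac{v(s)}{m_0^2\underline\eta}.$$
Therefore
$$R(C(s'))+e(s')\le K\delta_k.\tag{9}$$
The normal cone has a closed graph. Hence every accumulation point of $C(kM)$ satisfies $R=0$ and $\phi=L_\infty$.

*Part 3: Convergence to one point.* Cover the compact set of accumulation points by finitely many neighbourhoods from Lemma 1, and let $\theta$ be the largest of their exponents. For large $k$, (9) and $2\theta\ge1$ give
$$\ell_{k+1}^\theta\le|\phi(C(s'))-L_\infty|^\theta+e(s')^{2\theta}\le K\delta_k.$$
If some $\ell_k$ vanishes, the solution is eventually constant by (8). Otherwise, concavity and (8) give, for large $k$,
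$$\ell_k^{1-\theta}-\ell_{k+1}^{1-\theta}\ge(1-\theta)\ell_k^{-\theta}(\ell_k-\ell_{k+1})\ge\frac{\delta_k^2}{K\delta_{k-1}}.$$
It follows that $2\delta_k\le\delta_{k-1}+K(\ell_k^{1-\theta}-\ell_{k+1}^{1-\theta})$, and summation shows that $\sum_k\delta_k<\infty$. Thus $C(s)$ converges to some $\bar C$ with $R(\bar C)=0$, and $x(s)\to x^*(\bar C)$. Lemma 5 completes the proof. ∎

**Remark 2** (Some cost is needed). Let individual 1 give weights $a\in[1/4,3/4]$ and $1-a$ to individuals 2 and 3. Let both of these listen only to 4, who listens only to 1. If rewiring is free, individual 1 favours whichever of 2 and 3 has the smaller self-weight; break ties by choosing an endpoint. A permanently favoured individual would have the larger centrality and, by [2], eventually the larger self-weight. So $a(s)$ switches forever.

### B. Self-Regulation with a Feedback Node

A feedback node exists, for example, in a directed ring. One also exists in any organisation whose ties become acyclic when its head is removed.

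**Theorem 2.** *Suppose the acquaintance graph of an admissible family has a feedback node. Then the equilibrium networks are exactly the global minimisers of $\Phi$ on $\mathcal R$, and all of them have the same social power vector $x^\star$. Under the hypotheses of Theorem 1, every solution converges exponentially fast, and $x(s)\to x^\star$.*

*Proof.* Let node 1 be a feedback node. Deleting row and column 1 from any $C\in\mathcal R$ leaves a nilpotent matrix, so $T_1(C)=1$.

*Part 1: Flow coordinates.* Let $\mathcal F$ be the polyhedron of matrices $f$ whose $i$th row lies in the cone generated by $\mathcal R_i$, and which satisfy $f\mathbf 1=f^\top\mathbf 1$ and $(f\mathbf 1)_1=1$. The map $C\mapsto\operatorname{diag}(T(C))C$ sends $\mathcal R$ into $\mathcal F$.

Conversely, any $f\in\mathcal F$ equals $\operatorname{diag}(f\mathbf 1)C$ for some $C\in\mathcal R$. The vector $f\mathbf 1$ is invariant under $C$ and has first entry $1$, so it equals $T(C)$. The map is therefore a bijection. Its inverse is smooth and Lipschitz, because the $T_i$ are bounded away from zero.

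Given $C,C'\in\mathcal R$, let $C_\tau$, $0\le\tau\le1$, correspond to the segment between their images in $\mathcal F$. Then $T(C_\tau)$ is affine in $\tau$, and so is $D(x,C_\tau)$ for fixed $x$. Row $i$ of $C_\tau$ has derivative $\frac{T_i(C')}{T_i(C)}(c_i'-c_i)$ at $\tau=0$. Hence, by (5),
$$D(x^*(C),C')-\Phi(C)=\Phi(C)\sum_i\frac{T_i(C')}{T_i(C)}\langle\nabla_{c_i}\phi(C),c_i'-c_i\rangle.$$
This is a form of the performance difference identity for Markov decision processes [22]. Every $\nu_i\in N_{\mathcal R_i}(c_i)$ satisfies $\langle\nu_i,c_i'-c_i\rangle\le0$, so
$$\Phi(C')\ge D(x^*(C),C')\ge\Phi(C)-KR(C)\|C'-C\|.\tag{10}$$
Thus $R(C)=0$ implies that $C$ is a global minimiser. The converse is the first-order optimality condition.

*Part 2: Uniqueness of social power.* Fix a minimiser $C^\star$, and write $x^\star=x^*(C^\star)$, $T^\star=T(C^\star)$ and $\phi^\star=\phi(C^\star)$. By (10), $D(x^\star,C)\ge\Phi(C^\star)$ for every $C\in\mathcal R$. Lemma 4 then gives
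$$\phi(C)\ge\log D(F(x^\star,C),C)\ge\phi^\star+\tfrac12\|F(x^\star,C)-x^\star\|^2.$$
Because $T_1=1$,
$$T_k(C)=\frac{(1-x_k^\star)F_k(x^\star,C)}{(1-x_1^\star)F_1(x^\star,C)}.$$
This is a Lipschitz function of $F(x^\star,C)$, and $F(x^\star,C^\star)=x^\star$. Therefore
$$\|T(C)-T^\star\|^2\le K(\phi(C)-\phi^\star).\tag{11}$$
Both $x^*(C)$ and $\phi(C)$ depend on $C$ only through $T(C)$. So the minimisers are exactly the networks with $T(C)=T^\star$, and each has social power $x^\star$.

*Part 3: The rate.* Apply Lemma 2 in $\mathcal F$ to the equation $f\mathbf 1=T^\star$. For each $C$, it provides a minimiser $C'$ with $\|C'-C\|\le K\|T(C)-T^\star\|$. By (10) and (11), $\phi(C)-\phi^\star\le KR(C)\sqrt{\phi(C)-\phi^\star}$, that is,
$$\phi(C)-\phi^\star\le KR(C)^2.$$
In the proof of Theorem 1 we now have $L_\infty=\phi^\star$. Inequalities (8) and (9) give $\ell_{k+1}\le K\delta_k^2\le K(\ell_k-\ell_{k+1})$. Hence $\ell_k$ decays geometrically. So do $\delta_k$, $e(s)$ and $v(s)$, which proves the theorem. ∎

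### C. Lock-In without a Feedback Node

We first find two individuals, each of whom can control how strongly it is tied to the other. Given distinct nodes $u,w$ of a strongly connected graph, assign to every other node a probability row that is positive exactly on its out-neighbours. Let $\pi_j$ be the probability that the resulting random walk from $j$ reaches $w$ before $u$. In particular, $\pi_u=0$ and $\pi_w=1$.

**Lemma 6.** *If the graph has no feedback node, then $u,w$ and the rows can be chosen so that $u$ has out-neighbours $u_0,u_1$ with $\pi_{u_0}<\pi_{u_1}$, and $w$ has out-neighbours $w_0,w_1$ with $\pi_{w_0}>\pi_{w_1}$.*

*Proof.* Let $\mathcal C(v)$ be the set of cycles through $v$. If only one of these sets were maximal under inclusion, it would contain every cycle. So there are two distinct maximal sets $\mathcal C_1,\mathcal C_2$. Put $U_l=\{v:\mathcal C(v)=\mathcal C_l\}$.

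Let $u$ be the first node of a shortest path from $U_1$ to $U_2$, and $w$ the first node of a shortest path from $U_2$ to $U_1$. A cycle in $\mathcal C_2\setminus\mathcal C_1$ contains all of $U_2$ and none of $U_1$. Hence some path from $u$ to $w$ meets $U_1$ only at $u$.

Let $S$ be the set of out-neighbours of $u$, and suppose one node $v$ meets every path from $S$ to $\{u,w\}$. The path just found shows that $v\notin U_1$. But $v$ lies on every cycle through $u$, so maximality gives $v\in U_1$, a contradiction.

By Menger's theorem, there are disjoint paths from some $u_0,u_1\in S$ to $u$ and $w$, respectively. If the rows along these paths are nearly concentrated on the next node, then $\pi_{u_1}-\pi_{u_0}$ is close to $1$. This difference is therefore a nonzero rational function of the rows. By symmetry, so is $\pi_{w_0}-\pi_{w_1}$ for suitable $w_0,w_1$. Choose positive rows at which neither function vanishes, and relabel if necessary. ∎

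**Theorem 3.** *Let $\mathcal G$ be strongly connected with no feedback node, and let $0<\varepsilon<1$. There exist an admissible family whose acquaintance graph is a subdivision of $\mathcal G$, an equilibrium $(\bar x,\bar C)$, disjoint groups $P_0,P_1$, and $\eta_0>0$ with the following property. Let revision be synchronous with $0<\eta\le\eta_0$, and let*
$$C(0)=\bar C,\qquad x(0)=\bar x+t\left(\frac{\mathbf 1_{P_j}}{|P_j|}-\frac{\mathbf 1_{P_{1-j}}}{|P_{1-j}|}\right),$$
*where $j\in\{0,1\}$ and $t>0$ is any number for which $x(0)\in\Delta_n$. Then $C(s)$ is eventually constant, and*
$$\lim_{s\to\infty}\sum_{k\in P_{1-j}}x_k(s)\ge1-\varepsilon.$$

*Proof.* Let $N$ be a large integer. Constants in this proof, including those implicit in $O(\cdot)$, do not depend on $N$, $\eta$ or $t$.

*Part 1: The construction.* Take the nodes and fixed rows of Lemma 6. Individual $u$ divides a weight of $1-1/N$ between $u_0$ and $u_1$ in the proportions $1-a$ and $a$. It spreads the remaining $1/N$ evenly over all its out-neighbours. Individual $w$ does the same with $w_0,w_1$ and a parameter $b$. The parameters range over $Q=[\varepsilon/6,1-\varepsilon/6]^2$. Call the resulting matrix $\hat C(a,b)$.

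Define the affine functions
$$\alpha(a)=(1-a)\pi_{u_0}+a\pi_{u_1},\qquad\beta(b)=1-(1-b)\pi_{w_0}-b\pi_{w_1}.$$
They are nonnegative at $0$ and have positive slopes $\alpha',\beta'$. Set
$$A_0=\alpha(4/3),\quad A_1=\alpha(1/3),\quad B_0=\beta(4/3),\quad B_1=\beta(1/3).$$
Then $0<A_1\le A_0\le4A_1$ and $0<B_1\le B_0\le4B_1$.

For $l=0,1$, insert $\lceil NA_l\rceil$ intermediaries in the edge $(u,u_l)$ and $\lceil NB_l\rceil$ in the edge $(w,w_l)$. These intermediaries form $P_l$. The first edge of each new path inherits the old weight, and the other edges have weight $1$. The resulting matrices $C(a,b)$ are irreducible and have a cycle of length at least three, so they form an admissible family.

We compute the tree weights by Schur complements. Eliminating the intermediaries gives $T_k(C)=T_k(\hat C)$ at every original node. Let $\vartheta>0$ be the determinant of $I-\hat C$ with rows and columns $u,w$ deleted. Eliminating the original nodes other than $u,w$ gives
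$$T_u=\vartheta\sum_k\hat c_{wk}(1-\pi_k)=\vartheta\beta(b)+O(1/N),$$
$$T_w=\vartheta\sum_k\hat c_{uk}\pi_k=\vartheta\alpha(a)+O(1/N).$$
Since $T^\top C=T^\top$, an intermediary on $(u,u_l)$ has $T_k=T_u\hat c_{uu_l}$, and likewise for $w$. Every $T_k$ is thus a combination of $1,a,b,ab$ with bounded coefficients. Coefficientwise,
$$\frac1{N\vartheta}\sum_{k\in P_l}T_k=Y_l+O(1/N),$$
where
$$Y_0=A_0\beta(b)(1-a)+B_0\alpha(a)(1-b),\qquad Y_1=A_1\beta(b)a+B_1\alpha(a)b.$$
The lengths were chosen so that, with $\kappa=2\alpha'\beta'>0$,
$$Y_0+Y_1=2\alpha(\tfrac23)\beta(\tfrac23)-\kappa(a-\tfrac23)(b-\tfrac23).\tag{12}$$
Both partial derivatives of $Y_1$ are positive on $Q$. By (12), both partial derivatives of $Y_0$ are negative at $(2/3,2/3)$.

*Part 2: A saddle equilibrium.* Put $\mathcal Z(x,a,b)=Z(x,C(a,b))/(N\vartheta)$. There are $O(N)$ nodes, and $Y_0+Y_1>0$ on $Q$. So on $[0,1/2]^n\times Q$ we have $1/K\le\mathcal Z\le K$, and the four coefficients of $\mathcal Z(x,\cdot,\cdot)$ are $K$-Lipschitz in $x$ for the maximum norm.

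The formula $F_k=T_k/((1-x_k)N\vartheta\mathcal Z)$ now shows that, on the same set,

- $F_k\le K/N$ for all $k$, and $F_u,F_w\ge1/(KN)$;
- $F$ is $(K/N)$-Lipschitz in $(x,a,b)$ for the maximum norm.

For large $N$, the cube $[0,1/2]^n$ is therefore invariant, and $x^*(C(a,b))$ has entries $O(1/N)$. Whenever $x$ has entries $O(1/N)$, we have $\mathcal Z(x,\cdot,\cdot)=Y_0+Y_1+O(1/N)$ coefficientwise.

Consider the continuous map
$$(a,b)\mapsto\big(a+\partial_b\mathcal Z/\kappa,\ b+\partial_a\mathcal Z/\kappa\big),$$
with the partial derivatives evaluated at $x=x^*(C(a,b))$. By (12), it sends $Q$ to within $O(1/N)$ of $(2/3,2/3)$. Brouwer's theorem gives a fixed point $(\bar a,\bar b)$ there. Let $\bar C=C(\bar a,\bar b)$ and $\bar x=x^*(\bar C)$. Both partial derivatives vanish at this pair, so it is an equilibrium, and
$$\mathcal Z(\bar x,a,b)=\text{const}-\bar\kappa(a-\bar a)(b-\bar b),\qquad\bar\kappa=\kappa+O(1/N).\tag{13}$$

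*Part 3: The dynamics relative to the saddle.* Put $\sigma=(-1)^j$, $h=\eta/N$, $\tau=t/N$, and
$$p=\sigma(a-\bar a),\qquad q=\sigma(b-\bar b),\qquad E=\|x-\bar x\|_\infty.$$
Since $t\le1$, the entries of $x(0)$ are $O(1/N)$. Lemma 5, Part 2 and (13) give
$$\begin{aligned}p(s+1)&=\big[p(s)+h\omega_1(s)\,(q(s)+\xi_1(s))\big],\\ q(s+1)&=\big[q(s)+h\omega_2(s)\,(p(s)+\xi_2(s))\big],\\ E(s+1)&\le\tfrac KN\big(E(s)+|p(s)|+|q(s)|\big).\end{aligned}\tag{14}$$
Here $1/K\le\omega_l\le K$ and $|\xi_l|\le KE$, and the brackets denote truncation to the admissible interval.

At the first issue, subtracting $\partial_a\mathcal Z(\bar x,\bar a,\bar b)=0$ gives
$$-\sigma\,\partial_a\mathcal Z(x(0),\bar a,\bar b)=t\left(\frac{\partial_aY_1}{|P_1|}-\frac{\partial_aY_0}{|P_0|}+O(N^{-2})\right),$$
with the derivatives of $Y_l$ taken at $(2/3,2/3)$. The same holds for $b$. By the signs found in Part 1, for small $\eta$,
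$$h\tau/K\le p(1),q(1)\le Kh\tau,\qquad E(0)\le K\tau.\tag{15}$$

Fix one $K\ge2$ for which (14) and (15) hold. Then fix $N$ so large that $\nu=K/N\le1/(36K^4)$. Let $m=1+\lceil\log_2(1/h)\rceil$, and take $\eta_0$ so small that $h<1$ and $mh\le1/(24K^4)$ whenever $\eta\le\eta_0$.

We claim that for $1\le s\le m$,
$$\frac{h\tau}{2K}\le p(s),q(s)\le2Kh\tau,\qquad E(s)\le K\tau\nu^s+8K\nu h\tau.\tag{16}$$
This holds at $s=1$. If it holds up to some $s<m$, the last line of (14) gives the bound on $E(s+1)$. Summing the first line gives
$$|p(s+1)-p(1)|\le h\tau\,(2K^3\nu+6K^3mh)\le\frac{h\tau}{2K}.$$
The same estimate holds for $q$, and (16) follows by induction.

*Part 4: An invariant cone.* Since $\nu^{m-1}\le h$, (16) gives $E(m)\le9K\nu h\tau$. At issue $m$ we therefore have
$$0<p\le4K^2q,\qquad0<q\le4K^2p,\qquad2KE\le\min(p,q).\tag{17}$$
We show that (17) persists. Under (17), the increments before truncation satisfy
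$$\frac{hq}{2K}\le\Delta p\le\frac{3Khq}2,\qquad\frac{hp}{2K}\le\Delta q\le\frac{3Khp}2.$$
If $p\ge q$, then $\Delta p\le3K^2\Delta q$. If $p<q$, then $p+\Delta p\le4K^2q$. In both cases $p+\Delta p\le4K^2(q+\Delta q)$, and the same holds with $p$ and $q$ exchanged.

For large $N$, the upper truncation levels of $p$ and $q$ lie in $[1/7,1]$. Since $4K^2\ge7$, truncation preserves both ratio bounds. Neither $p$ nor $q$ decreases, and the new value of $E$ is at most
$$\nu(2+4K^2)\min(p,q)\le\frac{\min(p,q)}{2K}.$$
So (17) holds for all $s\ge m$.

Each of $p,q$ now grows by at least $h^2\tau/(4K^2)$ per issue until it is truncated, after which it stays at its upper level. Thus $(a,b)$ reaches a corner of $Q$ and remains there. Both parameters equal $1-\varepsilon/6$ at this corner if $j=0$, and both equal $\varepsilon/6$ if $j=1$.

By Lemma 3, $x(s)$ converges to the fixed point for that corner. There $P_{1-j}$ holds the share $Y_{1-j}/(Y_0+Y_1)+O(1/N)$, and
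$$\frac{Y_j}{Y_{1-j}}\le\frac{4\varepsilon/6}{1-\varepsilon/6}\le\frac45\varepsilon.$$
This proves the theorem, provided $N$ was chosen large enough. ∎

**Corollary 1** (Criterion for self-regulation). *Let $\mathcal G$ be strongly connected. Every admissible family whose acquaintance graph is a subdivision of $\mathcal G$ is self-regulating if and only if $\mathcal G$ has a feedback node.*

*Proof.* A feedback node remains one in every subdivision, so Theorem 2 gives sufficiency. Theorem 3 gives necessity, on taking $\varepsilon<1/2$. ∎

**Remark 3** (Who loses). In Theorem 3, the group that receives the extra initial self-weight is the one that loses its power. Kac's formula explains why. It gives $1/F_i=1+(1-x_i)\sum_kc_{ik}H_{ki}$, where $H_{ki}$ is the mean time for the chain $W$ to travel from $k$ to $i$. Self-confident intermediaries lengthen these times, so power-seeking individuals turn away from them. In the construction, the reactions of $u$ and $w$ reinforce each other and outlast their cause.

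## V. Far-Sighted Individuals

Suppose now that each individual commits to a row and evaluates it by its steady-state power $x_i^*(C)$. We call this the *far-sighted game*. A function is an *ordinal potential* if every unilateral deviation changes it in the same direction as the deviator's payoff.

**Theorem 4.**

1. *Let $\mathcal R$ be admissible, with $x_i^*(C)\le1/2$ for all $i$ and all $C\in\mathcal R$. This holds, in particular, if always $\gamma_i(C)\le1/3$. Then $\lambda(C)=1/Z(x^*(C),C)$ is an ordinal potential of the far-sighted game, and a pure Nash equilibrium exists.*
2. *For every $\bar\gamma>1/3$, there is an admissible family with a feedback node, and with all centralities at most $\bar\gamma$, whose far-sighted game has no pure Nash equilibrium.*

*Proof.* *Part 1.* The fixed point equation reads
$$x_i^*(1-x_i^*)=\lambda(C)T_i(C).\tag{18}$$
A deviation by $i$ leaves $T_i$ unchanged, and $x(1-x)$ is strictly increasing on $[0,1/2]$. So $\lambda$ is an ordinal potential, and its maximisers on $\mathcal R$ are Nash equilibria. The condition on centralities is sufficient by the bound $x_i^*<\gamma_i/(1-\gamma_i)$ of [1].

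*Part 2.* Take an integer $m\ge5$, put $t=1/m$, and let $a,b\in[1/4,3/4]$. The network consists of individuals $1,2,3,4$ and $m-2$ pairs $(k,k')$, with the following weights.

- Individual 1 gives $t$ to each $k$, $t$ to individual 2, $ta$ to individual 3 and $t(1-a)$ to individual 4.
- Individual 2 gives $b$ to individual 3 and $1-b$ to individual 4.
- Each $k$ listens only to $k'$. Each $k'$, and individuals 3 and 4, listen only to 1.

Node 1 is a feedback node. With $z=a+b-1$, we have $T_1=1$, $T_3=t(1+z)$ and $T_4=t(1-z)$, and all other tree weights equal $t$. Hence
$$\sum_{i\ne1}T_i=2-t,\qquad\sum_{i\ne1}T_i^2\le2t.$$
The largest centrality is $1/(3-t)$, which is at most $\bar\gamma$ for large $m$.

Let $\psi(y)=(1-\sqrt{1-4y})/2$, which is increasing and strictly convex on $[0,1/4]$. Define
$$J(\lambda,z)=\sum_{i\ne1}\psi(\lambda T_i)-\psi(\lambda).$$
Then $J>0$ for small $\lambda>0$. For $y\le3/40$ we have $\psi(y)\le1/10$, and so $\psi(y)=y+y^2/(1-\psi(y))^2\le y+\frac32y^2$. Therefore
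$$J(1/4,z)\le\frac{2-t}4+\frac{3t}{16}-\frac12<0.$$

Every zero $\lambda\in(0,1/4)$ of $J$ gives a fixed point of $F$, namely $x_1=1-\psi(\lambda)$ and $x_i=\psi(\lambda T_i)$ for $i\ne1$. By Lemma 3 the zero is unique. Strict convexity makes $J$ strictly increasing in $|z|$, so the zero is strictly increasing in $|z|$ as well.

Consequently $x_1^*$ strictly decreases with $|z|$, while $x_2^*$ strictly increases with $|z|$. The only best response of individual 1 is $a=1-b$, which makes $z=0$. At any such profile, individual 2 gains by changing $b$. No profile is a Nash equilibrium. ∎

**Remark 4.** By (18), individuals holding less than half the power all want $\lambda$ to rise, whereas a majority holder wants it to fall. Myopic individuals have no such conflict. On the family just constructed, Theorem 2 shows that gradual myopic rewiring converges exponentially fast, although far-sighted individuals have no pure equilibrium.

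## VI. Conclusion

We have analysed the DeGroot-Friedkin model when individuals gradually adjust their ties to gain power. On every admissible family, sufficiently costly myopic rewiring converges to an equilibrium. The self-regulation found in [1] for exogenous switching survives on all subdivisions of a graph exactly when one individual lies on every cycle. For far-sighted individuals, 1/3 is the largest bound on centrality that guarantees a pure equilibrium.

Several problems are left open. For a single graph with no subdivision allowed, we have shown only that a feedback node is sufficient. The threshold $\eta^\star$ depends on the family, and the behaviour beyond it is not classified. Combining strategic rewiring with issue-driven switching or with stubborn individuals would also be of interest.

## References

[1] M. Ye, J. Liu, B. D. O. Anderson, C. Yu, and T. Başar, "Evolution of social power in social networks with dynamic topology," *IEEE Trans. Autom. Control*, 2018; arXiv:1705.09756.

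[2] P. Jia, A. MirTabatabaei, N. E. Friedkin, and F. Bullo, "Opinion dynamics and the evolution of social power in influence networks," *SIAM Review*, 2015.

[3] M. H. DeGroot, "Reaching a consensus," *J. Amer. Statist. Assoc.*, 1974.

[4] N. E. Friedkin, "A formal theory of reflected appraisals in the evolution of power," *Admin. Sci. Quart.*, 2011.

[5] G. Chen, X. Duan, N. E. Friedkin, and F. Bullo, "Social power dynamics over switching and stochastic influence networks," *IEEE Trans. Autom. Control*, 2019.

[6] Y. Tian, P. Jia, A. MirTabatabaei, L. Wang, N. E. Friedkin, and F. Bullo, "Social power evolution in influence networks with stubborn individuals," arXiv:1901.08727.

[7] Y. Luan, M. A. Razaq, X. Wu, and C. Altafini, "Signed DeGroot-Friedkin dynamics with interdependent topics," arXiv:2604.12685.

[8] M. Ye, J. Liu, B. D. O. Anderson, C. Yu, and T. Başar, "Modification of social dominance in social networks by selective adjustment of interpersonal weights," arXiv:1703.03166.

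[9] L. Wang, G. Chen, C. Bernardo, Y. Hong, G. Shi, and C. Altafini, "Social power games in concatenated opinion dynamics," *IEEE Trans. Autom. Control*, 2024.

[10] J. Hopcroft and D. Sheldon, "Network reputation games," technical report, Cornell University, 2008.

[11] R. Cominetti, M. Quattropani, and M. Scarsini, "The buck-passing game," *Math. Oper. Res.*, 2022.

[12] C. Catalano, M. Castaldo, G. Como, and F. Fagnani, "On a network centrality maximization game," *Math. Oper. Res.*, published online 2024.

[13] Balaji R, P. Wankhede, and P. Tallapragada, "A network formation game for Katz centrality maximization: A resource allocation perspective," arXiv:2604.03056.

[14] I. Milchtaich, "Topological conditions for uniqueness of equilibrium in networks," *Math. Oper. Res.*, 2005.

[15] V. Anantharam and P. Tsoucas, "A proof of the Markov chain tree theorem," *Statist. Probab. Lett.*, 1989.

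[16] J. Bolte, A. Daniilidis, and A. Lewis, "The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems," *SIAM J. Optim.*, 2007.

[17] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, 1952.

[18] L. E. Baum and J. A. Eagon, "An inequality with applications to statistical estimation for probabilistic functions of Markov processes and to a model for ecology," *Bull. Amer. Math. Soc.*, 1967.

[19] A. Halder, "DeGroot-Friedkin map in opinion dynamics is mirror descent," arXiv:1812.11293.

[20] T. Lin, C. Jin, and M. I. Jordan, "On gradient descent ascent for nonconvex-concave minimax problems," *Proc. ICML*, 2020.

[21] H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems," *Math. Program.*, 2013.

[22] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," *Proc. ICML*, 2002.
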